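# A Determinant Law for Sequential Classification of Misinformation under Uncertain Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential misinformation classifiers model user types as a Markov chain along a known propagation tree. In practice, one often has only a probability distribution over the possible parents of each repost. We determine how much evidence a cascade carries under any such attribution matrix $W$ of bounded operator norm. After $n$ reposts, the optimal error exponent between two classes with stationary type frequencies $\pi_k,\pi_j$ is, up to constants, $n|\pi_k-\pi_j|^2+\|W\|_F^2$. Our main theorem treats classes with equal frequencies, which differ only in how they spread. If no single user is influential, every Hellinger exponent of the $M$-class problem is, to first order, an explicit log-determinant. When attribution is by time decay, it follows that evidence is proportional to the age of the cascade rather than its size. We then derive the optimal delay and a rule that attains it under all classes at once. For exponentially growing cascades, the delay under a class is not determined by its pairwise comparisons with the other classes.

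## 1 Introduction

A platform that audits a story must assign it to one of several categories while it is still spreading. Toma and Huleihel [1] model this task by letting user types evolve along the propagation tree according to a class-dependent kernel $\alpha_k$. They ask how many traces, and of what length, a confident decision requires. For the multihypothesis sequential probability ratio test (MSPRT) at error level $a$, they give the delay $\log(1/a)/\min_{j\ne k}d_{\rm KL}(\alpha_k\|\alpha_j\mid\pi_k)$.

This answer presupposes that the auditor knows who reposted from whom. That information is often missing. The trees in the UPFD benchmark used in [1] are estimated from timestamps and follower relations [2, Sec. 2.2]. DeVerna et al. [3] replace such estimates by a probability distribution over the candidate parents of each repost. We take these distributions as the input and study the question of [1] in that setting.

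**Related work.** The MSPRT is due to Baum and Veeravalli [4]. Its general optimality theory [5] assumes a strong form of convergence for the normalized log-likelihood ratios. QuickStop [6] treats the time-ordered reposts as one Markov chain, and [7] considers a graph in which only some edges are observed.

Special cases of our model are classical. Weights that depend only on the lag give Raftery's mixture transition distribution [8]. Uniform weights give Pólya urns and the elephant random walk [9]. The closest statistical result we know is by Bercu and Laulin [10]. For that walk, they prove local asymptotic normality at rate $\sqrt{\log n}$ in the diffusive regime, and mixed normality in the superdiffusive regime. Estimation from the generation counts of a multitype branching process is studied in [11]. These works concern estimation and local alternatives for particular genealogies, whereas we need error exponents for fixed alternatives and general weights.

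Our proofs use the variational formula for Rényi divergences [12], the control approach to large deviations [13], and Kac's trace asymptotics [14]. Our stopping rule uses mixture likelihood ratios in the manner of Robbins [15].

**Main contributions.** Theorem 1 determines the error exponent up to constants for every attribution of bounded norm. Theorem 2, the main result, gives the exact leading term for classes with equal type frequencies. It needs no stationarity or symmetry of the weights, and no stability of the linearized dynamics. Theorem 3 evaluates this term for time-decay attribution. Theorems 4 and 5 give the optimal delays for distinct and for equal frequencies.

**Notation.** We write $[M]=\{0,\dots,M-1\}$, and $e_k$ for the vertices of the probability simplex on $[M]$. Euclidean norms are denoted by $|\cdot|$ or $\|\cdot\|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a matrix polynomial $P(z)=\sum_rP_rz^r$, we set $P(W)=\sum_rW^r\otimes P_r$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$.

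## 2 Problem Definition

### 2.1 Information flow model

**Types and attribution.** Reposts are numbered $m=1,2,\dots$, and $0$ denotes the source. Repost $m$ has an observed type $Z_m$ in a set of size $q$. Class $k\in[M]$ has a kernel $\alpha_k$ with stationary law $\pi_k$. We fix $\kappa>0$ such that all kernel entries are at least $\kappa$, and any two kernels differ by at least $\kappa$ in some entry.

The parent of repost $m$ is $i<m$ with a known probability $w_{mi}$, independently of the class and of the past. Under class $k$, the type $Z_m$ is drawn from $\alpha_k(\cdot|Z_i)$ if $i\ge1$, and from $\pi_k$ if $i=0$. Parents are not observed. The likelihood is therefore
$$
f_k(Z_1^n)=\prod_{m\le n}p^k_m(Z_m),\qquad p_m^k=w_{m0}\pi_k+\sum_{1\le i<m}w_{mi}\,\alpha_k(\cdot|Z_i).
$$

The *attribution matrix* $W=W_n=(w_{mi})_{1\le m,i\le n}$ is strictly lower triangular, with row sums at most one. A known tree corresponds to a $0$–$1$ matrix, and several traces correspond to a block diagonal matrix. Put
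$$
\rho_m=\sum_{i=1}^nw_{mi}^2,\qquad \rho'_m=\sum_{i=1}^nw_{im}^2,\qquad h_n=\|W\|_F^2,\qquad g_n=\sum_{m\le n}\big(\rho_m^2+(\rho_m')^2\big).
$$
Thus $h_n$ is the expected number of reposts to which two independent reconstructions of the tree assign the same parent, other than the source.

We usually assume $\|W\|\le L$. This holds, for example, if every repost has at most $L^2$ children in expectation. The source may have any number of children.

**Coordinates.** Given a reference law $\pi$, choose a map $\xi$ from types to $\mathbb R^{q-1}$ with mean zero and identity covariance under $\pi$. A law $r$ is determined by its mean $r(\xi)$, through
$$
r(z)=\pi(z)\big(1+\langle r(\xi),\xi(z)\rangle\big).
$$
If $\pi_k=\pi$, define the matrix $A_k$ by $\sum_z\alpha_k(z|z')\xi(z)=A_k\xi(z')$. Since $\alpha_k(\cdot|z')\ge\kappa\pi$, we have $\|A_k\|\le1-\kappa$.

### 2.2 Problem statement

A sequential decision rule consists of an almost surely finite stopping time $T\ge1$ and a decision $\hat k$. Let $\mathcal C(a)$ be the set of rules with $\mathbb P_k(\hat k\ne k)\le a$ for every $k$. We seek the smallest delay in $\mathcal C(a)$.

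For $s$ in the simplex, define the Hellinger exponent and the tilted law by
$$
\Psi_n(s)=-\log\sum_{z_1^n}\prod_kf_k(z_1^n)^{s_k},\qquad R_s=e^{\Psi_n(s)}\prod_kf_k^{s_k}.
$$
Write $\Psi^{kj}_n=\Psi_n((e_k+e_j)/2)$ and $\Psi_n^{\min}=\min_{k\ne j}\Psi_n^{kj}$. By the standard Bhattacharyya bounds, the minimax error probability after $n$ reposts lies between $\frac14e^{-2\Psi_n^{\min}}$ and $(M-1)e^{-\Psi_n^{\min}}$.

## 3 Main Results

### 3.1 Evidence under general attribution

**Theorem 1 (Amount of evidence).** *Let $k\ne j$.*

*(a) If $\|W\|\le L$, then*
$$
\Psi_n^{kj}\asymp n|\pi_k-\pi_j|^2+h_n,
$$
*with constants depending only on $q,\kappa,L$.*

*(b) If $\pi_k=\pi_j=\pi$ and $A_k-A_j$ is invertible, then for every $W$,*
$$
\Psi_n^{kj}\asymp-\log\mathbb E\exp\Big(-\sum_{m\le n}\Big|\sum_{i\ge1}w_{mi}\xi(Y_i)\Big|^2\Big).
$$
*Here the $Y_i$ are i.i.d. with law $\pi$, and the constants depend only on the kernels.*

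Part (a) answers the question of [1] for any number of traces of any lengths. Every repost contributes evidence about type frequencies. It contributes evidence about the mode of spreading in proportion to the probability that two reconstructions agree on its parent.

The second kind of evidence is all that remains when a campaign imitates the user composition of genuine news. For this case we find the exact leading term.

**Theorem 2 (Determinant law).** *Suppose that all classes have the same stationary law and that $\|W\|\le L$. For $s$ in the simplex, let*
$$
H=\sum_ks_k\,(I-W\otimes A_k)^{\mathsf T}(I-W\otimes A_k).
$$
*For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon,s,L$ and the kernels, such that*
$$
\Big|\Psi_n(s)-\tfrac12\log\det H\Big|\le\varepsilon h_n+C_\varepsilon g_n .
$$

The error is $o(h_n)$ whenever $g_n=o(h_n)$. This is a Lindeberg-type condition: the evidence must not be concentrated on influential users or on nearly certain edges. The quantity $\frac12\log\det H$ is exactly the Hellinger exponent of the Gaussian autoregressions $X=(W\otimes A_k)X+\text{white noise}$. The theorem thus gives a Gaussian approximation at the scale of exponentially small probabilities.

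### 3.2 Time-decay attribution

Let reposts arrive at a rate $\nu(t)>0$, where $\nu$ is continuously differentiable, $\nu(t)\to\infty$, and $(\log\nu)'(t)\to\beta\ge0$. Define the posting times by $\int_0^{t_m}\nu=m$, so that $n=e^{\beta t_n+o(t_n)}$. We call $t_n$ the *age* of the cascade.

Let $\varphi$ be positive, continuous and nonincreasing on $[0,\infty)$. If $\beta=0$, assume also that it decays exponentially. As in the cluster representation of a Hawkes process [16], set
$$
w_{mi}=\frac{\varphi(t_m-t_i)}{\sum_{0\le i'<m}\varphi(t_m-t_{i'})}.\tag{1}
$$
Define
$$
\chi(u)=\frac{\varphi(u)e^{-\beta u/2}}{\int_0^\infty\varphi(v)e^{-\beta v}dv}\,\mathbf 1_{u>0},\qquad \hat\chi(\omega)=\int\chi(u)e^{-i\omega u}du .
$$

Modes shared by the classes must be factored out. Given $s$, let $V$ be the largest subspace that is invariant under all $A_k$ with $s_k>0$, and on which these matrices coincide. Let $\Pi$ be the orthogonal projection onto $V$, and put $\tilde A_k=A_k(I-\Pi)$. For generic kernels, $V=\{0\}$ unless $s$ is a vertex.

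**Theorem 3 (Evidence per unit of age).** *Under (1), we have $\sup_n\|W_n\|<\infty$, $h_n\sim t_n\|\chi\|_2^2$ and $g_n=o(t_n)$. If all classes have the same stationary law, then $\Psi_n(s)/t_n\to\psi(s)$, where*
$$
\psi(s)=\frac1{4\pi}\int_{\mathbb R}\Big[\log\det\sum_ks_k(I-\hat\chi\tilde A_k)^*(I-\hat\chi\tilde A_k)+2\,{\rm Re}\,\hat\chi\sum_ks_k\,{\rm tr}\,\tilde A_k\Big]d\omega .\tag{2}
$$

### 3.3 Optimal delay

When the frequencies differ, the MSPRT remains optimal, with a new constant that does not depend on $W$.

**Theorem 4 (Distinct frequencies).** *Suppose that the $\pi_k$ are distinct, $\sup_n\|W_n\|<\infty$, and $h_n+\sum_{m\le n}w_{m0}=o(n)$. Then, as $a\to0$,*
$$
\inf_{\mathcal C(a)}\mathbb E_kT\sim\frac{\log(1/a)}{\min_{j\ne k}d_{\rm KL}(\pi_k\|\pi_k\alpha_j)},
$$
*and the MSPRT attains this for every $k$.*

For equal frequencies, we use a rule that examines the cascade once per unit of age. Let $\mu$ be a probability mass function that is positive at every rational point of the closed simplex, and put $\bar R=\sum_s\mu(s)R_s$. Let $n_i$ be the number of reposts by age $i$.
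$$
\boxed{\begin{array}{l}
\text{At age } i=1,2,\dots,\text{ reject every class } j \text{ with } \bar R(Z_1^{n_i})\ge (2i^2/a)\,f_j(Z_1^{n_i}).\\
\text{Stop when at most one class remains, and declare that class (any class, if none remains).}
\end{array}}\tag{3}
$$
Define
$$
\mathcal D=\{d\in[0,\infty]^M:\ \langle s,d\rangle\ge\psi(s)\text{ for all } s\},
$$
with $0\cdot\infty=0$. Let $d_{(2)}$ denote the second smallest coordinate of $d$.

**Theorem 5 (Equal frequencies).** *Assume (1), and that all classes have the same stationary law. The rule (3) belongs to $\mathcal C(a)$. For every $k$, it attains the following optimal values as $a\to0$.*

*(a) If $\|\chi\|_1\|A_k\|<1$, which always holds when $\beta=0$, the optimal expected age satisfies*
$$
\inf_{\mathcal C(a)}\mathbb E_kt_T\sim\frac{\log(1/a)}{\min_{j\ne k}D_{kj}},\qquad D_{kj}=\frac1{4\pi}\int_{\mathbb R}\big\|\hat\chi\,(A_k-A_j)(I-\hat\chi A_k)^{-1}\big\|_F^2\,d\omega .
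$$

*(b) Without that condition, the optimal expected number of reposts satisfies*
$$
\inf_{\mathcal C(a)}\mathbb E_kT=a^{-\gamma_k+o(1)},\qquad \gamma_k=\sup_{d\in\mathcal D}\frac{(\beta-d_k)_+}{d_{(2)}} .
$$

A point $d\in\mathcal D$ describes cascades that have probability about $e^{-td_j}$ under class $j$ at age $t$. No valid rule can stop on most of them while two classes still give them probability above $a$. This is why $d_{(2)}$ appears. Those two classes need not include the true one.

## 4 Examples

Take two types, and suppose that under class $k$ a child copies its parent's type with probability $(1+\lambda_k)/2$. Then $\pi$ is uniform and $A_k=\lambda_k$.

**Subexponential growth.** Let $\varphi(u)=e^{-u}$ and $\beta=0$. Then $\hat\chi=1/(1+i\omega)$ and
$$
D_{kj}=\frac{(\lambda_k-\lambda_j)^2}{4(1-\lambda_k)} .
$$
To first order, the optimal decision age does not depend on $\nu$. A more popular story produces more reposts, but it cannot be classified sooner.

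**Uniform attribution.** Let $\varphi\equiv1$ and $\nu(t)=e^t$. Here $h_n\sim\log n$, so $N$ traces of length $n$ carry evidence of order $N\log n$. Known trees of bounded degree carry evidence of order $Nn$.

Put $\theta_k=\frac12-\lambda_k$. Since $\hat\chi=1/(\frac12+i\omega)$, formula (2) gives, away from the vertices,
$$
\psi(s)=\frac12\Big(\sqrt{\textstyle\sum_ks_k\theta_k^2}-\sum_ks_k\theta_k\Big)=\min_{\theta>0}\sum_ks_k\frac{(\theta-\theta_k)^2}{4\theta}.
$$

Now let $M=3$, $\theta_0=\frac12$ and $\theta_{1,2}=\frac14\mp\varepsilon$. The choice $\theta=\frac14$ shows that $(\frac1{16},\varepsilon^2,\varepsilon^2)\in\mathcal D$, so $\gamma_0\ge15/(16\varepsilon^2)$. In the two-class problem between $0$ and $j\in\{1,2\}$, the exponent is at most $1/\psi((e_0+e_j)/2)$, which stays bounded as $\varepsilon\to0$. Hence the delay under class $0$ is governed by the difficulty of separating the other two classes.

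## 5 Proofs

### 5.1 A control representation

Let $R$ be any law of $Z_1^n$, with successive conditional laws $r_m$. We have $\sum_ks_kd_{\rm KL}(R\|f_k)=d_{\rm KL}(R\|R_s)+\Psi_n(s)$. By the chain rule,
$$
\Psi_n(s)=\min_R\ \mathbb E_R\sum_{m\le n}\sum_ks_k\,d_{\rm KL}(r_m\|p_m^k).\tag{4}
$$

Take the reference law $\pi$ to be one of the $\pi_k$. Under $R$, put
$$
X_m=\xi(Z_m),\qquad u_m=r_m(\xi),\qquad \eta_m=X_m-u_m,\qquad y_m^k=u_m-p_m^k(\xi).
$$
All these vectors are bounded. The sequences $u$ and $y^k$ are predictable, and $\eta$ is a martingale difference sequence. Write $\mathbf W=W\otimes I$, $\mathbf W_k=W\otimes A_k$ and $x=\mathbf WX$. Orthogonality of martingale differences gives $\mathbb E\|\mathbf W\eta\|^2\lesssim h_n$. If $\pi_k=\pi$, then $p_m^k(\xi)=A_kx_m$, so
$$
y^k=(I-\mathbf W_k)X-\eta .\tag{5}
$$

We have $|y_m^k|^2=\sum_z(r_m(z)-p_m^k(z))^2/\pi(z)$ and $p_m^k\ge\kappa$. Pinsker's inequality and the $\chi^2$ bound therefore give
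$$
d_{\rm KL}(r_m\|p_m^k)\asymp|y_m^k|^2 .\tag{6}
$$

**Lemma 1.** *If $\pi_k=\pi$ and $\|W\|\le L$, then for every $\delta>0$,*
$$
\#\{m:|x_m|>\delta\}\le C_\delta\big(\|y^k\|^2+\|\mathbf W\eta\|^2\big).
$$

*Proof.* Iterating (5) gives
$$
x=\sum_{r<r_0}\mathbf W_k^r\mathbf W(y^k+\eta)+\mathbf W_k^{r_0}x .
$$
The row sums of $W$ are at most one, so every block of the last term has norm at most $C(1-\kappa)^{r_0}$. Choose $r_0$ to make this at most $\delta/2$. The sum has squared norm at most $C_\delta(\|y^k\|^2+\|\mathbf W\eta\|^2)$, which bounds the number of its blocks exceeding $\delta/2$. ∎

### 5.2 Proof of Theorem 1

**Lemma 2.** *Let $\|W\|\le L$, and let $p$ be a real polynomial with $p(0)=1$, bounded degree and bounded coefficients.*

*(i) We have $\|p(W)W\|_F^2\ge ch_n$.*

*(ii) If all roots of $p$ have modulus at least $1/(1-\kappa)$, then $\|p(W)\mathbf 1\|^2\ge cn$.*

*Proof.* (i) The matrix $p(W)$ is unit lower triangular. Hence its determinant is one, and $\|p(W)\|_F^2=n+\|p(W)-I\|_F^2\le n+Ch_n$. Its singular values thus satisfy
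$$
\sum_i(\sigma_i^2-1-\log\sigma_i^2)\le Ch_n .
$$
Every summand is nonnegative. So, for small $\varepsilon$, at most $Ch_n/(\log\varepsilon^{-2}-1)$ singular values are below $\varepsilon$. Let $P$ be the projection onto their right singular vectors. For a small enough constant $\varepsilon$,
$$
\|p(W)W\|_F^2\ge\varepsilon^2\|(I-P)W\|_F^2\ge\varepsilon^2(h_n-L^2\,{\rm rank}\,P)\ge\varepsilon^2h_n/2 .
$$

(ii) The Taylor coefficients of $1/p$ decay geometrically. Hence there is a Taylor polynomial $\tilde p$ of $1/p$, of bounded degree, such that the coefficients of $\tilde pp-1$ have absolute sum at most $1/2$. Every entry of $\tilde p(W)p(W)\mathbf 1$ is then at least $1/2$, while $\|\tilde p(W)\|\le C$. ∎

*Proof of part (a).* Take $\pi=\pi_k$. Let $b=\pi_j(\xi)$ and $\mathbf b=\mathbf 1\otimes b$, so that $|b|\asymp|\pi_k-\pi_j|$. Define $A_j$ by
$$
\sum_z\alpha_j(z|z')(\xi(z)-b)=A_j(\xi(z')-b).
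$$
This matrix is bounded, and its eigenvalues have modulus at most $1-\kappa$. The analogue of (5) is $y^j=(I-\mathbf W_j)(X-\mathbf b)-\eta$. By (4) and (6), it suffices to estimate the minimum over $R$ of
$$
J=\mathbb E\|y^k\|^2+\mathbb E\|y^j\|^2 .
$$
For $R=\pi^{\otimes n}$ we have $X=\eta$, and so $J\lesssim h_n+n|b|^2$. This is the upper bound.

Now let $R$ be arbitrary. For $l\in\{k,j\}$, let $p_l(z)$ and $Q_l(z)$ be the determinant and the adj(ugate) of $I-zA_l$. Then
$$
p_k(W)X=Q_k(W)(y^k+\eta),\qquad p_j(W)(X-\mathbf b)=Q_j(W)(y^j+\eta).\tag{7}
$$
Taking expectations and eliminating $\mathbb EX$ gives $\|(p_kp_j)(W)\mathbf b\|^2\lesssim J$. By Lemma 2(ii),
$$
n|b|^2\lesssim J .
$$

It remains to show that $h_n\lesssim J$. Let $\Delta=A_k-A_j$. The separation of the kernels implies that $|b|\ge c$ or $\|\Delta\|\ge c$. In the first case we are done, because $h_n\le n$. In the second case, the identity
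$$
y^j-y^k=(W\otimes\Delta)X-(I-\mathbf W_j)\mathbf b
$$
gives $\mathbb E\|(W\otimes\Delta)X\|^2\lesssim J$. Applying $p_k(W)$ and using (7), we obtain
$$
\mathbb E\|B\eta\|^2\lesssim J,\qquad B=(W\otimes\Delta)Q_k(W).
$$

If $|y_m^k|\le\kappa/2$, then $r_m\ge\kappa\pi/2$, so the conditional covariance of $\eta_m$ is at least $\kappa I/2$. The expected number of indices at which this fails is $O(J)$. Since $\|B\|\le C$, orthogonality yields
$$
\mathbb E\|B\eta\|^2\ge\tfrac\kappa2\|B\|_F^2-CJ .
$$
Hence $\|B\|_F^2\lesssim J$.

Finally, choose unit vectors $v,v'$ with $v^{\mathsf T}\Delta v'=\|\Delta\|$, and put $p(z)=v^{\mathsf T}\Delta Q_k(z)v'/\|\Delta\|$. Then $p(0)=1$, and Lemma 2(i) gives
$$
\|B\|_F^2\ge\|\Delta\|^2\|p(W)W\|_F^2\gtrsim h_n .
$$

*Proof of part (b).* Invertibility of $A_k-A_j$ gives
$$
|u_m-A_kx_m|^2+|u_m-A_jx_m|^2\asymp|u_m|^2+|x_m|^2\asymp d_{\rm KL}(r_m\|\pi)+|x_m|^2 .
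$$
Therefore $\Psi_n^{kj}\asymp\min_R\{d_{\rm KL}(R\|\pi^{\otimes n})+\mathbb E_R\|x\|^2\}$. The Gibbs variational principle gives the stated expression. ∎

### 5.3 Proof of Theorem 2

Discard the classes with $s_k=0$, and relabel so that $s_0>0$. For families $y=(y^k)_k$, write $\langle y,y'\rangle_s=\sum_ks_k\langle y^k,y'^k\rangle$, with the corresponding norms. We first remove the shared modes and solve the quadratic version of (4). We then compare it with (4) in both directions.

**Lemma 3.** *Let $\tilde{\mathbf W}_k=W\otimes\tilde A_k$ and $\tilde H=\sum_ks_k(I-\tilde{\mathbf W}_k)^{\mathsf T}(I-\tilde{\mathbf W}_k)$. Then $\det\tilde H=\det H$ and $cI\preceq\tilde H\preceq CI$. Moreover, for each $z\in\mathbb C$, the matrices $I-z\tilde A_k$ have no common nonzero null vector.*

*Proof.* Since $A_k\Pi=A_0\Pi$ and $(I-\Pi)A_0\Pi=0$,
$$
I-zA_k=(I-z\tilde A_k)(I-zA_0\Pi).\tag{8}
$$
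The matrix $I-W\otimes A_0\Pi$ is unit triangular, which proves the determinant identity.

Suppose that $v=z\tilde A_kv$ for all $k$, with $v\ne0$. Then $z\ne0$, and $v'=(I-\Pi)v$ satisfies $A_kv'=v/z$ for all $k$. Thus $V+{\rm span}({\rm Re}\,v',{\rm Im}\,v')$ is invariant, and all the $A_k$ agree on it. Maximality of $V$ forces $v'=0$. Then $v=0$, a contradiction.

The matrix polynomial obtained by stacking the $I-z\tilde A_k$ therefore has full column rank at every $z$. By the Smith normal form, it has a polynomial left inverse:
$$
\sum_kP_k(z)(I-z\tilde A_k)=I .
$$
Substituting $W$ and using $\|P_k(W)\|\le C$ gives $\tilde H\succeq cI$. The upper bound is immediate. ∎

Factor $\tilde H=G^{\mathsf T}G$ with $G$ block lower triangular. Both $G$ and $G^{-1}$ have bounded norm. Let $\bar G$ be the block diagonal part of $G$, and set
$$
K=G^{-1}\bar G-I,\qquad \Lambda_m=G_{mm}^{\mathsf T}G_{mm}-I,\qquad \Gamma=\sum_m{\rm tr}\,\Lambda_m .
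$$
The matrix $K$ is strictly block lower triangular.

**Lemma 4.** *We have $0\preceq\Lambda_m\preceq\rho'_mI$. In particular, $\Gamma\lesssim h_n$ and $\log\det H=\Gamma+O(g_n)$. The block rows $K_m$ of $K$ satisfy $\sum_m\|K_m\|_F^4\lesssim g_n$.*

*Proof.* Minimize the quadratic form of $\tilde H$ over vectors whose blocks before $m$ vanish and whose $m$th block is $v$. By triangularity of $G$, the minimum is $|G_{mm}v|^2$. It is at least $|v|^2$, since each $I-\tilde{\mathbf W}_k$ preserves the $m$th block of such a vector. Setting the later blocks to zero shows that it is at most $(1+\rho_m')|v|^2$. This proves the bounds on $\Lambda_m$. The claims about $\Gamma$ follow, since $\log\det\tilde H=\sum_m\log\det(I+\Lambda_m)$.

The $m$th diagonal block of
$$
(I+K)(I+K)^{\mathsf T}=\tilde H^{-1}+G^{-1}(\bar G\bar G^{\mathsf T}-I)G^{-\mathsf T}
$$
is $I+K_mK_m^{\mathsf T}$. The last term has squared Frobenius norm $O(g_n)$. For the first term, put $F=\tilde H-I$ and write
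$$
\tilde H^{-1}=I-F+F\tilde H^{-1}F .
$$
We have $\|F_{mm}\|\le\rho_m'$, and the $m$th block column of $F$ has squared norm $O(\rho_m+\rho_m')$. Thus $\|(\tilde H^{-1})_{mm}-I\|\lesssim\rho_m+\rho'_m$. Squaring and summing over $m$ completes the proof. ∎

**The quadratic problem.** Fix any $R$, and put $\tilde X_m=X_m-A_0\Pi x_m$. By (5) and (8),
$$
y^k=(I-\tilde{\mathbf W}_k)\tilde X-\eta .
$$
Using the same innovations $\eta$, define the comparison sequences
$$
X^\star=(I+K)\eta,\qquad y^{\star k}=(I-\tilde{\mathbf W}_k)X^\star-\eta .
$$

Both $y^k$ and $G\tilde X-\bar G\eta=G(\tilde X-X^\star)$ are predictable. Hence
$$
\mathbb E\|y\|_s^2=\mathbb E\|G\tilde X\|^2-\mathbb E\|\eta\|^2=\mathbb E\|G(\tilde X-X^\star)\|^2+\mathbb E\sum_m\eta_m^{\mathsf T}\Lambda_m\eta_m .\tag{9}
$$
The same calculation applies with $X^\star$ in place of $\tilde X$. Also, $\|G(\tilde X-X^\star)\|=\|y-y^\star\|_s$. It follows that
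$$
\mathbb E\langle y,y^\star\rangle_s=\mathbb E\|y^\star\|_s^2=\mathbb E\sum_m\eta_m^{\mathsf T}\Lambda_m\eta_m .\tag{10}
$$

Since $\eta$ is bounded, Azuma's inequality gives $\mathbb E|\sum_iB_i\eta_i|^4\lesssim(\sum_i\|B_i\|_F^2)^2$ for deterministic matrices $B_i$. The $m$th block row of $\tilde{\mathbf W}_k(I+K)$ has squared norm $O(\rho_m)$. Together with Lemma 4, this yields, for every $R$,
$$
\mathbb E\sum_m\Big(|y_m^\star|_s^4+|(K\eta)_m|^4+|(\mathbf W\eta)_m|^4\Big)\lesssim g_n .\tag{11}
$$

Fix a small $\delta>0$. If $|u_m|\le\delta$, then $r_m=\pi(1+O(\delta))$, and $\eta_m$ has conditional covariance $I+O(\delta)$. If also $|x_m|\le\delta$, then $p_m^k=\pi(1+O(\delta))$, and Taylor's formula gives
$$
d_{\rm KL}(r_m\|p_m^k)=\tfrac12(1+O(\delta))\,|y_m^k|^2 .\tag{12}
$$

**Lower bound.** Let $R$ attain the minimum in (4). Comparison with $\pi^{\otimes n}$, together with (6), gives $\mathbb E\|y\|_s^2\lesssim h_n$. Consider the predictable set
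$$
S=\{m:|x_m|>\delta\text{ or }|u_m|>\delta\}.
$$
Since $u_m=A_0x_m+y_m^0$, Lemma 1 gives $\mathbb E|S|\le C_\delta h_n$.

This bound alone does not make $S$ negligible. However, by (11), the comparison sequence $y^\star$ cannot concentrate on a set of this size. We use the inequality $|y_m|_s^2\ge2\langle y_m,y_m^\star\rangle_s-|y_m^\star|_s^2$, the identity (10), the boundedness of $y_m$, and Hölder's inequality:
$$
\mathbb E\sum_{m\notin S}|y_m|_s^2\ge\mathbb E\|y^\star\|_s^2-C\,\mathbb E\sum_{m\in S}|y_m^\star|_s\ge\mathbb E\|y^\star\|_s^2-C_\delta h_n^{3/4}g_n^{1/4}.
$$
Next, (10), Lemma 4 and the Cauchy–Schwarz inequality give
$$
\mathbb E\|y^\star\|_s^2\ge(1-C\delta)\,\mathbb E\sum_{m\notin S}{\rm tr}\,\Lambda_m\ge(1-C\delta)\Gamma-C_\delta h_n^{1/2}g_n^{1/2}.
$$
Drop the terms with $m\in S$ from (4), and apply (12) and Young's inequality. We obtain
$$
\Psi_n(s)\ge\Gamma/2-C\delta h_n-C_\delta g_n .
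$$

**Upper bound.** Define $R$ recursively by $r_m=\pi(1+\langle u_m,\xi\rangle)$, where
$$
u_m=A_0\Pi x_m\,\mathbf 1\{|x_m|\le\delta\}+(K\eta)_m\,\mathbf 1\{|(K\eta)_m|\le\kappa\delta/2\}.
$$
The right side depends only on $Z_1^{m-1}$. It satisfies $|u_m|\le(1-\kappa/2)\delta$, so $r_m$ is a probability vector for small $\delta$.

Let $S'=\{m:|x_m|>\delta\}$. We have $x=\mathbf Wu+\mathbf W\eta$, and the row sums of $W$ are at most one. Hence $m\in S'$ implies $|(\mathbf W\eta)_m|>\kappa\delta/2$. By (11), $\mathbb E|S'|\le C_\delta g_n$.

The vector $\tilde X_m-X_m^\star=u_m-A_0\Pi x_m-(K\eta)_m$ consists only of the two truncation errors. Using (11) again,
$$
\mathbb E\|\tilde X-X^\star\|^2\le C\,\mathbb E|S'|+C_\delta\,\mathbb E\sum_m|(K\eta)_m|^4\le C_\delta g_n .
$$
Thus (9) gives $\mathbb E\|y\|_s^2\le(1+C\delta)\Gamma+C_\delta g_n$. Each index in $S'$ costs at most $\log(1/\kappa)$ in (4), and (12) applies to the others. Therefore
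$$
\Psi_n(s)\le\Gamma/2+C\delta h_n+C_\delta g_n .
$$
Choosing $\delta$ small and applying Lemma 4 proves the theorem. ∎

### 5.4 Proof of Theorem 3

We have $\nu(t-u)/\nu(t)\to e^{-\beta u}$ locally uniformly in $u$. For each $\beta'<\beta$, this ratio is at most $Ce^{-\beta'u}$ for $0\le u\le t$. The cells $I_m=[t_m,t_{m+1})$ have length $|I_m|\sim1/\nu(t_m)\to0$. By dominated convergence, the denominator in (1) is asymptotic to $\nu(t_m)\int_0^\infty\varphi(v)e^{-\beta v}dv$.

Map the $m$th coordinate vector to $\mathbf 1_{I_m}/\sqrt{|I_m|}$ in $L^2[0,t_{n+1})$. Then $W$, extended by zero, is the integral operator with kernel
$$
\mathcal K(t,t')=\frac{w_{mi}}{\sqrt{|I_m||I_i|}},\qquad t\in I_m,\ t'\in I_i,\ 1\le i<m .
$$
Taking $\beta'$ close to $\beta$, the estimates above give
$$
0\le\mathcal K(t,t-u)\le Ce^{-cu},\qquad \lim_{t\to\infty}\mathcal K(t,t-u)=\chi(u)\quad(u>0).\tag{13}
$$

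Schur's test now bounds $\|W\|$. Also $\rho_m+\rho'_m\lesssim|I_m|$, so $g_n=o(t_n)$. By (13), the squared Hilbert–Schmidt distance from $W$ to convolution with $\chi$ on $[0,t_{n+1})$ is $o(t_n)$. In particular, $h_n\sim t_n\|\chi\|_2^2$.

Consider a product of $r$ copies of $W$ and $r'$ copies of $W^{\mathsf T}$, in any order, with $r+r'\ge2$. We claim that
$$
\frac1{t_n}{\rm tr}(\text{product})\to\frac1{2\pi}\int\hat\chi^{\,r}\,\overline{\hat\chi}^{\,r'}d\omega .\tag{14}
$$
Replacing $W$ by the truncated convolution changes the trace by $o(t_n)$, by the Cauchy–Schwarz inequality. Following Kac [14], write the new trace as an integral over the increments of a closed path. The starting point of the path ranges over a set of length $(t_{n+1}-\text{span})_+$. By dominated convergence, the limit is the value at zero of the convolution of the factors. Fourier inversion gives (14).

Let $F=\tilde H-I$. Let $F(\omega)$ be its symbol, obtained by replacing $W$ and $W^{\mathsf T}$ by $\hat\chi(\omega)$ and its conjugate. By Lemma 3, the spectra of all these matrices lie in one compact subset of $(-1,\infty)$. On this set, write $\log(1+z)=z+z^2\phi(z)$, with $\phi$ continuous.

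Replacing $\phi$ by a polynomial within uniform distance $\varepsilon$ changes ${\rm tr}(F^2\phi(F))$ by at most $\varepsilon\|F\|_F^2\lesssim\varepsilon t_n$. It changes the corresponding integral of the symbol by $O(\varepsilon)$. Hence (14) gives
$$
\frac{\log\det\tilde H-{\rm tr}\,F}{t_n}\to\frac1{2\pi}\int\big[\log\det(I+F(\omega))-{\rm tr}\,F(\omega)\big]d\omega .
$$
Since ${\rm tr}\,W=0$, we have ${\rm tr}\,F=h_n\sum_ks_k\|\tilde A_k\|_F^2$. Plancherel's identity and Theorem 2 now yield (2). ∎

On the relative interior of each face of the simplex, $V$ is fixed. There, the integrand in (2) and its derivatives in $s$ are $O(|\hat\chi|^2)$, locally uniformly in $s$. Thus $\psi$ is smooth on each such relative interior. Taking $R=\pi^{\otimes n}$ in (4) also shows that $0\le\psi\le C$ on the whole simplex.

### 5.5 Proof of Theorem 4

From now on, let $\ell=\log(1/a)$ and $Y_n^{kj}=\log(f_k(Z_1^n)/f_j(Z_1^n))$. For a rule in $\mathcal C(a)$, a change of measure on the event $\{T\le n,\hat k=k\}$ gives, for every real $y$,
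$$
\mathbb P_k(T\le n)\le a+ae^y+\mathbb P_k(Y_n^{kj}>y).\tag{15}
$$

Take $R=f_k$ and $\pi=\pi_k$, so that $y^k=0$. Hoeffding's lemma gives $\mathbb Ee^{\langle v,\eta\rangle}\le e^{C\|v\|^2}$. Let $\zeta$ be an independent standard Gaussian vector. For small $c$, Gaussian linearization as in [17] gives
$$
\mathbb Ee^{c\|\mathbf W\eta\|^2}=\mathbb Ee^{\sqrt{2c}\langle\mathbf W^{\mathsf T}\zeta,\eta\rangle}\le\mathbb Ee^{2cC\|\mathbf W^{\mathsf T}\zeta\|^2}\le e^{C'h_n}.
$$
Fix $\delta>0$. By Lemma 1 and $h_n=o(n)$, at most $\delta n$ indices have $|x_m|>\delta$, except with exponentially small probability.

When $x_m$ and $w_{m0}$ are small, $p_m^k$ is close to $\pi_k$ and $p_m^j$ is close to $\pi_k\alpha_j$. Azuma's inequality therefore gives, for each $\varepsilon>0$,
$$
\mathbb P_k\big(|Y_n^{kj}-n\,d_{\rm KL}(\pi_k\|\pi_k\alpha_j)|>\varepsilon n\big)\le C_\varepsilon e^{-c_\varepsilon n}.\tag{16}
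$$
The divergence is positive because $\pi_k$ is not stationary for $\alpha_j$. Combining (15) and (16) proves the lower bound.

The MSPRT with a uniform prior and posterior threshold $1/(1+a/M)$ has all error probabilities at most $a$. It stops no later than the first $n$ with $\min_{j\ne k}Y_n^{kj}\ge\ell+2\log M$. Summing (16) over $n$ proves the upper bound. ∎

### 5.6 Proof of Theorem 5

**Validity.** By Markov's inequality, the true class is ever rejected with probability at most $\sum_ia/(2i^2)<a$.

At age $i$, put $\hat d_j=i^{-1}\log(\bar R/f_j)$. If the rule has not stopped by age $i$, then
$$
\hat d_{(2)}<\frac{\ell+\log(2i^2)}{i} .\tag{17}
$$
For every rational $s$ and all data,
$$
\langle s,\hat d\rangle\ge\frac{\log\mu(s)+\Psi_{n_i}(s)}{i}\to\psi(s).
$$
Rational points are dense in each face, and $\psi$ is continuous on its relative interior. Hence, as $i\to\infty$, every limit point of $\hat d$ lies in $\mathcal D$, whatever the data.

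By Theorems 1 and 3, $d_{(2)}\ge\min_{j\ne l}\psi((e_j+e_l)/2)>0$ on $\mathcal D$. By compactness and (17), the rule therefore always stops by age $C(1+\ell)$.

**Proof of part (a).** We first show that
$$
\lim_{\theta\downarrow0}\frac{\psi((1-\theta)e_k+\theta e_j)}{\theta}=D_{kj}.\tag{18}
$$
By assumption, $I-\hat\chi\tilde A_k$ has a uniformly convergent Neumann series. So the integral in (2) extends smoothly to $\theta=0$.

Since $\chi$ is supported on $[0,\infty)$, we have $\int\hat\chi^{\,r}d\omega=0$ for $r\ge2$. Expanding the logarithm shows that the value at $\theta=0$ is zero.

Put $B(\omega)=\hat\chi(A_k-A_j)(I-\hat\chi A_k)^{-1}$. By (8), $(I-\hat\chi\tilde A_j)(I-\hat\chi\tilde A_k)^{-1}=I+B(\omega)$. The derivative of the integrand at $\theta=0$ is thus
$$
\|B(\omega)\|_F^2+2\,{\rm Re}\,{\rm tr}\big[B(\omega)-\hat\chi(A_k-A_j)\big].
$$
The bracket contains only powers $\hat\chi^{\,r}$ with $r\ge2$, so it integrates to zero. This proves (18). Chernoff's bound then gives, for each $\varepsilon>0$ and large $n$,
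$$
\mathbb P_k\big(Y_n^{kj}<(D_{kj}-\varepsilon)t_n\big)\le e^{-c_\varepsilon t_n}.\tag{19}
$$

Since $\bar R\ge\mu(e_k)f_k$, continuing past age $i$ requires $Y_{n_i}^{kj}<\ell+\log(2i^2/\mu(e_k))$ for some $j\ne k$. Summing (19) over ages proves the upper bound.

For the lower bound, we estimate $\mathbb E_kY_n^{kj}$. By (13) and Schur's test, deleting finitely many initial rows and columns of $W$ leaves a matrix of norm at most $\|\chi\|_1+\varepsilon$. The deleted diagonal block is nilpotent. Hence $\|\mathbf W_k^r\|\le C\vartheta^r$ for some $\vartheta<1$, uniformly in $n$.

Under $R=f_k$, equation (5) gives
$$
x=\mathbf W(I-\mathbf W_k)^{-1}\eta,\qquad y^j=\mathbf B\eta,\qquad \mathbf B=(W\otimes(A_k-A_j))(I-\mathbf W_k)^{-1}.
$$
Thus $\mathbb E|x_m|^4\lesssim\rho_m^2$, and consequently $\mathbb E\eta_m\eta_m^{\mathsf T}\to I$. By (12),
$$
\mathbb E_kY_n^{kj}\le\tfrac12(1+C\delta)\|\mathbf B\|_F^2+o(t_n).
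$$
The Neumann series and (14) give $\|\mathbf B\|_F^2/t_n\to2D_{kj}$. So $\limsup_n\mathbb E_kY_n^{kj}/t_n\le D_{kj}$.

The negative part of a log-likelihood ratio has mean at most one. Together with (19), this forces $Y_n^{kj}/t_n\to D_{kj}$ in probability. Inequality (15) now proves the lower bound.

**Proof of part (b), upper bound.** Fix $\varepsilon>0$. Every $d\in\mathcal D$ with $d_{(2)}<\infty$ satisfies $d_k\ge\beta-\gamma_kd_{(2)}$. By compactness, for large $i$,
$$
\hat d_{(2)}\le2/\varepsilon\quad\Longrightarrow\quad\hat d_k\ge\beta-\gamma_k\hat d_{(2)}-\varepsilon .
$$
Markov's inequality gives $\mathbb P_k(\hat d_k\ge y)\le e^{-iy}$. For $i>\varepsilon\ell$ and large $\ell$, we conclude from (17) that
$$
\mathbb P_k(\text{no stop by age }i)\le\exp\big(-(\beta-\varepsilon)i+\gamma_k(\ell+\log(2i^2))\big).
$$
Multiply by $n_{i+1}\le e^{(\beta+\varepsilon)i}$, and sum over $\varepsilon\ell<i\le C(1+\ell)$. Smaller ages contribute at most $e^{O(\varepsilon\ell)}$. Hence $\mathbb E_kT\le e^{(\gamma_k+O(\varepsilon))\ell}$.

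**Proof of part (b), lower bound.** There is nothing to prove if $\gamma_k=0$. Otherwise, fix $\varepsilon>0$ and $d\in\mathcal D$ with $d_k<\beta$ and $d_{(2)}<\infty$. Let $\mathcal J=\{j:d_j<\infty\}$. On the relative interior of the face spanned by $\mathcal J$, maximize
$$
\psi(s)-\langle s,d\rangle+\frac\varepsilon M\sum_{j\in\mathcal J}\log s_j .
$$
Since $\psi$ is bounded, a maximizer $s$ exists. Differentiate in the direction $e_j-s$ and use $\langle s,d\rangle\ge\psi(s)$. This gives
$$
\psi(s)+\partial_{e_j-s}\psi(s)\le d_j+\varepsilon\qquad(j\in\mathcal J).
$$
For small $\theta>0$, it follows that
$$
\frac1{t_n}\log\mathbb E_{R_s}\Big(\frac{R_s}{f_j}\Big)^\theta\to(1+\theta)\psi(s)-\psi\big(s-\theta(e_j-s)\big)\le\theta(d_j+\varepsilon)+o(\theta).
$$
By Markov's inequality, the event
$$
\mathcal G=\{R_s\le e^{t_n(d_j+2\varepsilon)}f_j\text{ for all }j\in\mathcal J\}
$$
has $R_s$-probability tending to one.

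Choose $n$ with $t_n\sim\ell/(d_{(2)}+3\varepsilon)$, and take any rule in $\mathcal C(a)$. There are two classes $j$ with $d_j\le d_{(2)}$. For each of them,
$$
R_s(\mathcal G,\,T\le n,\,\hat k\ne j)\le ae^{t_n(d_{(2)}+2\varepsilon)}\to0 .
$$
Every decision differs from at least one of these two classes, so $R_s(\mathcal G,\,T>n)\to1$. Consequently, for small $a$,
$$
\mathbb E_kT\ge n\,\mathbb P_k(\mathcal G,\,T>n)\ge\tfrac12\,ne^{-t_n(d_k+2\varepsilon)} .
$$
Use $n=e^{\beta t_n+o(t_n)}$, let $\varepsilon\to0$, and optimize over $d$. ∎

## 6 Conclusion

Under any attribution of bounded norm, the evidence in a cascade is, up to constants, the sum of a frequency term and $\|W\|_F^2$. For equal frequencies and diffuse attribution, its leading term is a Gaussian log-determinant. For time-decay attribution, this determines the optimal decision age in the stable regime, and the exponent of the optimal number of reposts in every regime.

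We assumed that the kernels and weights are known, and that the weights depend on neither the class nor the types. For attribution of unbounded norm, Theorem 1(b) gives only an order estimate, under an invertibility condition. A sharp law in the presence of dominant hubs remains open.
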